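# Stochastic diagonal estimation: probabilistic bounds by a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of the diagonal of a matrix from $s$ random matrix-vector products. Baston and Nakatsukasa proved that $s>4\log_2(\sqrt2/\delta)/\varepsilon^2$ Gaussian queries recover a given diagonal entry, with probability at least $1-\delta$, to within $\varepsilon\le1$ times the norm of the rest of its row. We prove this with one linear change of variables. The proof uses no conditioning, no moment generating function, no chi-squared or Student distribution and no quoted tail bound. It gives the failure probability bound $(1+\varepsilon^2)^{-s/2}$ for every $\varepsilon>0$, which more than halves their query bound. We include the classical short proof of the Rademacher counterpart, and deduce bounds for the full diagonal that are independent of the dimension.

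## 1 Introduction

Hessians, inverses and matrix functions can often be applied to a vector far more cheaply than they can be formed. Their diagonals are nevertheless needed, for instance in preconditioning and in electronic structure calculations. One then asks how many products $A\boldsymbol v$ are enough to approximate the diagonal of $A\in\mathbb R^{n\times n}$.

### The diagonal estimator

Building on Hutchinson's trace estimator [11], Bekas, Kokiopoulou and Saad [4] proposed

$$
\boldsymbol D^s=\Big[\sum_{k=1}^s \boldsymbol v_k\odot A\boldsymbol v_k\Big]\oslash\Big[\sum_{k=1}^s \boldsymbol v_k\odot \boldsymbol v_k\Big],\tag{1}
$$

where $\odot$ and $\oslash$ are entrywise multiplication and division. Baston and Nakatsukasa [3] gave the first query bounds for (1). Their paper has two theorems, one for Gaussian and one for Rademacher queries. As they observe, the second also follows from Hoeffding's inequality. The main difficulty lies in the first, where the denominator of (1) is random.

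### Contributions

Our contribution is a simpler proof of the Gaussian theorem. The queries that overestimate an entry by more than the tolerance form a cone. A linear map sends this cone onto a set of probability $1/2$. The map multiplies volumes by $(1+\varepsilon^2)^{s/2}$ and moves no point of the cone further from the origin. The cone therefore has Gaussian measure at most $\frac12(1+\varepsilon^2)^{-s/2}$.

We recover both theorems of [3] and both of their corollaries, for arbitrary real square matrices and with the same or better constants. The Diag++ algorithm, which [3] develops as an application of these results, is not treated here.

### Outline of this work

Sections 2 and 3 cover notation, earlier work and definitions, and Section 4 tabulates the bounds. The main proof is in Section 5. Section 6 treats Rademacher queries. Section 7, which the earlier sections do not need, removes the dimension from the bounds for the full diagonal. Section 8 concludes.

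## 2 Preliminaries

### 2.1 Notation

Throughout, $A\in\mathbb R^{n\times n}$ is arbitrary, $s\ge1$ is an integer, $\varepsilon>0$ and $\delta\in(0,1)$. We write $\|\cdot\|$ for the Euclidean norm, $\boldsymbol A_d$ for the vector of diagonal entries, and

$$
\sigma_i^2=\sum_{j\ne i}A_{ij}^2,\qquad \sigma^2=\sum_{i=1}^n\sigma_i^2=\|A\|_F^2-\|\boldsymbol A_d\|^2 .
$$

The vector $\boldsymbol u_j=(v_1^j,\dots,v_s^j)^T\in\mathbb R^s$ collects the $j$th entries of the $s$ queries.

### 2.2 Previous work

The Gaussian proof in [3] applies rotational invariance twice to reach a ratio of independent chi-squared variables. It then conditions on the denominator, applies an exponential Markov inequality, integrates against the $\chi^2_s$ density and fixes a free parameter. Hallman, Ipsen and Saibaba [9, §5.3] take a shorter route. They condition on $\boldsymbol u_i$, identify the error as a scaled Student variable, and quote a tail bound for that distribution.

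Dharangutte and Musco [7] obtained a dimension-free bound for the full diagonal with Rademacher queries. Amsel et al. [1] interpreted (1) as a least-squares estimator and computed its mean squared error for Gaussian queries.

Two ideas in our proof have precedents. Clearing a random denominator is the usual first step for self-normalised sums, where it is followed by an exponential supermartingale argument; see de la Peña [6] and Bercu and Touati [5]. Measuring a cone by a volume comparison is familiar from the bounds for spherical caps of Ball [2] and Tkocz [13]. We have not seen the substitution of Section 5 used for this problem.

### 2.3 The error in one entry

Fix $i$. Provided that $\boldsymbol u_i\ne\boldsymbol 0$, expanding (1) gives

$$
D_i^s-A_{ii}=\sum_{j\ne i}A_{ij}\frac{\boldsymbol u_i^T\boldsymbol u_j}{\|\boldsymbol u_i\|^2}.
$$

If $\sigma_i=0$ the estimate is exact, so in the proofs we assume $\sigma_i>0$. Put

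$$
a_j=\frac{A_{ij}}{\sigma_i}\quad(j\ne i),\qquad \boldsymbol x=\boldsymbol u_i,\qquad \boldsymbol y=\sum_{j\ne i}a_j\boldsymbol u_j,\qquad T_i=\frac{D_i^s-A_{ii}}{\sigma_i}.
$$

Then $\sum_{j\neq i} a_j^2=1$ and $T_i=\boldsymbol x^T\boldsymbol y/\|\boldsymbol x\|^2$, so that

$$
T_i>\varepsilon\iff \boldsymbol x^T(\boldsymbol y-\varepsilon\boldsymbol x)>0.\tag{2}
$$

## 3 Definitions and estimators

We follow the terminology of [3].

**Definition 1.** We call $D_i^s$ a *row-dependent $(\varepsilon,\delta)$-approximator* if $\Pr(|D_i^s-A_{ii}|\le\varepsilon\sigma_i)\ge1-\delta$.

**Definition 2.** The *Gaussian estimator* $\boldsymbol G^s$ is (1) with all $v_k^j$ independent and standard normal. The *Rademacher estimator* $\boldsymbol R^s$ is (1) with all $v_k^j$ independent and uniform on $\{-1,1\}$.

In both cases $\boldsymbol u_i\ne\boldsymbol 0$ almost surely. Negating every $\boldsymbol u_j$ with $j\ne i$ preserves the law of the queries and negates $T_i$. Hence

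$$
\Pr(T_i>0)\le\tfrac12,\qquad \Pr(|T_i|>\varepsilon)=2\Pr(T_i>\varepsilon).\tag{3}
$$

## 4 Comparing the query bounds

The table lists sufficient numbers of queries. The Gaussian rows assume $\varepsilon\le1$, as in [3], although our tail bounds hold for every $\varepsilon>0$.

| Guarantee with probability at least $1-\delta$ | Bound in [3] | Bound proved here |
|---|---|---|
| $\lvert G_i^s-A_{ii}\rvert\le\varepsilon\sigma_i$ | $4\log_2(\sqrt2/\delta)/\varepsilon^2$ | $2\log_2(1/\delta)/\varepsilon^2$ |
| $\lvert R_i^s-A_{ii}\rvert\le\varepsilon\sigma_i$ | $2\ln(2/\delta)/\varepsilon^2$ | $2\ln(2/\delta)/\varepsilon^2$ |
| $\lVert\boldsymbol G^s-\boldsymbol A_d\rVert\le\varepsilon\sigma$ | $4\log_2(\sqrt2\,n/\delta)/\varepsilon^2$ | $2\log_2(\min\{n,4\}/\delta)/\varepsilon^2$ |
| $\lVert\boldsymbol R^s-\boldsymbol A_d\rVert\le\varepsilon\sigma$ | $2\ln(2n/\delta)/\varepsilon^2$ | $2\ln(2\min\{n,\mathrm e\}/\delta)/\varepsilon^2$ |

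## 5 Gaussian diagonal estimator

The last assertion of the following theorem is [3, Theorem 1].

**Theorem 1.** *For every $i$ and every $\varepsilon>0$,*

$$
\Pr\big(|G_i^s-A_{ii}|>\varepsilon\sigma_i\big)\le(1+\varepsilon^2)^{-s/2}.\tag{4}
$$

*Hence, for $\varepsilon\in(0,1]$, the estimate $G_i^s$ is a row-dependent $(\varepsilon,\delta)$-approximator whenever $s\ge2\log_2(1/\delta)/\varepsilon^2$. In particular, $s>4\log_2(\sqrt2/\delta)/\varepsilon^2$ suffices.*

*Proof.* The vector $\boldsymbol y$ is independent of $\boldsymbol x$, and is standard normal because $\sum_{j\ne i} a_j^2=1$. So $\boldsymbol z=(\boldsymbol x,\boldsymbol y)$ has the standard normal density $\varphi$ on $\mathbb R^{2s}$, which decreases as $\|\boldsymbol z\|$ grows. By (2), the events $T_i>\varepsilon$ and $T_i>0$ say that $\boldsymbol z$ lies in

$$
C_\varepsilon=\{\boldsymbol x^T(\boldsymbol y-\varepsilon\boldsymbol x)>0\}\qquad\text{and}\qquad C_0=\{\boldsymbol x^T\boldsymbol y>0\},
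$$

respectively. The triangular linear map

$$
L(\boldsymbol x,\boldsymbol y)=\big(\sqrt{1+\varepsilon^2}\,\boldsymbol x,\ \boldsymbol y-\varepsilon\boldsymbol x\big)
$$

sends $C_\varepsilon$ onto $C_0$ and has determinant $(1+\varepsilon^2)^{s/2}$. Expanding the squares gives

$$
\|\boldsymbol z\|^2-\|L\boldsymbol z\|^2=2\varepsilon\,\boldsymbol x^T(\boldsymbol y-\varepsilon\boldsymbol x),\tag{5}
$$

so $\varphi(L\boldsymbol z)\ge\varphi(\boldsymbol z)$ on $C_\varepsilon$. Therefore, by (3),

$$
\frac12\ \ge\ \int_{C_0}\varphi(\boldsymbol z)\,d\boldsymbol z\ =\ \det L\int_{C_\varepsilon}\varphi(L\boldsymbol z)\,d\boldsymbol z\ \ge\ (1+\varepsilon^2)^{s/2}\,\Pr(T_i>\varepsilon),
$$

and doubling gives (4).

For $\varepsilon\le1$, convexity of $t\mapsto2^t$ on $[0,1]$ gives $1+\varepsilon^2\ge2^{\varepsilon^2}$. The right side of (4) is then at most $2^{-s\varepsilon^2/2}$, which is at most $\delta$ once $s\ge2\log_2(1/\delta)/\varepsilon^2$. $\square$

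The choice of $L$ is natural. The shear $\boldsymbol y\mapsto\boldsymbol y-\varepsilon\boldsymbol x$ is read off from (2). On $C_\varepsilon$ it lowers $\|\boldsymbol y\|^2$ by at least $\varepsilon^2\|\boldsymbol x\|^2$, and we spend that amount on stretching $\boldsymbol x$.

### Implications

For arbitrary $\varepsilon>0$, inequality (4) shows that $s\ge2\ln(1/\delta)/\ln(1+\varepsilon^2)$ queries suffice. This covers the small values of $s$ that the restriction $\varepsilon\le1$ excludes in [3]. If $A_{ii}\ne0$, replacing $\varepsilon$ by $\varepsilon|A_{ii}|/\sigma_i$ in (4) bounds the relative error.

**Corollary 1.** *If $\varepsilon\in(0,1]$ and $s\ge2\log_2(n/\delta)/\varepsilon^2$, then $\|\boldsymbol G^s-\boldsymbol A_d\|\le\varepsilon\sigma$ with probability at least $1-\delta$.*

*Proof.* Apply Theorem 1 with $\delta/n$ in place of $\delta$, take a union bound over $i$, and sum the squared errors. $\square$

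## 6 Rademacher diagonal estimator

Here the denominator is constant, and Hoeffding's argument [10] applies directly to (2). We write it out so that both theorems of [3] are proved in full, and claim no novelty for it.

**Theorem 2.** *For every $i$ and every $\varepsilon>0$,*

$$
\Pr\big(|R_i^s-A_{ii}|>\varepsilon\sigma_i\big)\le2\mathrm e^{-s\varepsilon^2/2}.\tag{6}
$$

*Hence $R_i^s$ is a row-dependent $(\varepsilon,\delta)$-approximator whenever $s\ge2\ln(2/\delta)/\varepsilon^2$.*

*Proof.* Whatever the value of $\boldsymbol x$, we have $\|\boldsymbol x\|^2=s$, and the products $x_kv_k^j$ with $j\ne i$ and $1\le k\le s$ are independent uniform signs. By (2),

$$
\Pr(T_i>\varepsilon)\le\mathbb E\,\mathrm e^{\varepsilon\boldsymbol x^T(\boldsymbol y-\varepsilon\boldsymbol x)}=\mathrm e^{-s\varepsilon^2}\prod_{j\ne i}\cosh^s(\varepsilon a_j)\le\mathrm e^{-s\varepsilon^2/2}.
$$

The last step uses $\sum_{j\ne i}a_j^2=1$ and $\cosh t\le\mathrm e^{t^2/2}$. The latter follows by comparing Taylor series, since $(2k)!\ge2^kk!$. Now apply (3). $\square$

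### Implications

The union bound used for Corollary 1 gives its counterpart.

**Corollary 2.** *If $s\ge2\ln(2n/\delta)/\varepsilon^2$, then $\|\boldsymbol R^s-\boldsymbol A_d\|\le\varepsilon\sigma$ with probability at least $1-\delta$.*

### A brief comparison

By the identification in [9], inequality (4) is a tail bound for Student's distribution, and we do not claim the inequality itself as new. The shortest way we know to obtain it by the conditioning approach of [3, 9] needs three separate facts:

1. Given $\boldsymbol x$, the error $T_i$ is normal with mean zero and variance $\|\boldsymbol x\|^{-2}$.
2. A standard normal variable $g$ satisfies $\Pr(|g|>t)\le\mathrm e^{-t^2/2}$ for $t\ge0$.
3. The Laplace transform of $\chi_s^2$ gives $\mathbb E\,\mathrm e^{-\varepsilon^2\|\boldsymbol x\|^2/2}=(1+\varepsilon^2)^{-s/2}$.

Section 5 replaces all three, and their proofs, by the identity (5) and one substitution. No integral is evaluated, and the bound appears as a determinant. Even the formula for $\varphi$ is unnecessary, since we use only that it is a decreasing function of the norm.

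## 7 Improved bounds for the full diagonal

Baston and Nakatsukasa asked whether the term $\ln n$ in their corollaries can be removed. Dharangutte and Musco [7] removed it for $\boldsymbol R^s$, with an unspecified constant, using symmetrisation, a moment comparison and an estimate of Hanson–Wright type. For Gaussian queries, Amsel et al. [1, Remark 1] remove it by taking a median of independent runs.

Both estimators can be treated as they stand, using only (4) and (6). The device, Markov's inequality for the convex function $(t-\tau)_+=\max\{t-\tau,0\}$, is due to Kemperman; see [8] and also [12, Lemma 1].

**Theorem 3.** *For every $\varepsilon>0$,*

$$
\Pr\big(\|\boldsymbol R^s-\boldsymbol A_d\|>\varepsilon\sigma\big)\le2\mathrm e^{1-s\varepsilon^2/2},
$$

*and, if $s\ge4$,*

$$
\Pr\big(\|\boldsymbol G^s-\boldsymbol A_d\|>\varepsilon\sigma\big)\le4(1+\varepsilon^2)^{-s/2}.
$$

*Proof.* We may assume $\sigma>0$ and omit the indices with $\sigma_i=0$. The weights $w_i=\sigma_i^2/\sigma^2$ sum to one, and

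$$
W:=\frac{\|\boldsymbol D^s-\boldsymbol A_d\|^2}{\sigma^2}=\sum_iw_iT_i^2 .
$$

For any real $\tau<\varepsilon^2$, Markov's inequality and convexity give

$$
(\varepsilon^2-\tau)\Pr(W>\varepsilon^2)\le\mathbb E(W-\tau)_+\le\sum_iw_i\,\mathbb E(T_i^2-\tau)_+=\sum_iw_i\int_\tau^\infty\Pr(T_i^2>t)\,dt.\tag{7}
$$

No independence between the $T_i$ is needed. Put $m=s/2$.

For Rademacher queries, $\Pr(T_i^2>t)\le2\mathrm e^{-mt}$ for all real $t$. This is (6) for $t>0$ and is trivial otherwise. Taking $\tau=\varepsilon^2-1/m$ in (7) gives

$$
\Pr(W>\varepsilon^2)\le2\mathrm e^{-m\tau}=2\mathrm e^{1-m\varepsilon^2}.
$$

For Gaussian queries, (4) likewise gives $\Pr(T_i^2>t)\le(1+t)^{-m}$ for all $t>-1$. Define $\tau>-1$ by $1+\tau=(1-1/m)(1+\varepsilon^2)$, so that $\varepsilon^2-\tau=(1+\varepsilon^2)/m$. Then (7) gives

$$
\Pr(W>\varepsilon^2)\le\frac{m}{1+\varepsilon^2}\cdot\frac{(1+\tau)^{1-m}}{m-1}=\Big(1-\frac1m\Big)^{-m}(1+\varepsilon^2)^{-m}.
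$$

Since $m\ge2$, Bernoulli's inequality gives $(1-1/m)^{m/2}\ge1/2$, so the prefactor is at most $4$. $\square$

Thus $s\ge2\ln(2\mathrm e/\delta)/\varepsilon^2$ Rademacher queries suffice for the full diagonal. For $\varepsilon\le1$, so do $s\ge2\log_2(4/\delta)/\varepsilon^2$ Gaussian queries, a condition that already forces $s\ge4$. Together with Corollaries 1 and 2, this establishes the last two rows of the table.

## 8 Conclusion

### 8.1 Summary

The Gaussian query bound of [3] follows from one quadratic identity and one determinant, with a better constant and a tail bound valid at every tolerance. For both Gaussian and Rademacher queries, convexity then passes from one entry to the full diagonal at the cost of a constant factor in the failure probability.

### 8.2 Future work

The estimator $\boldsymbol G^s$ is the diagonal case of the fixed-sparsity least-squares method of [1], in which the vector $\boldsymbol x$ becomes a matrix. It would be interesting to find an equally direct change of variables in that setting.
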